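# The Optimal Exponent for Quantized Vector Search under Streaming Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector database keeps $t$ bits per vector in main memory, uses them to select a shortlist, and re-ranks the shortlist after one disk read. We determine how long the shortlist must be on worst-case Euclidean datasets of $n$ points. Fix $c>1$, let $\kappa=(1-1/c^2)^2$, and let $\log\log n\ll t\le\kappa^{-1}\log n$. To contain a $c$-approximate nearest neighbor with probability $1-o(1)$, a shortlist of length $n\cdot2^{-(\kappa\pm o(1))t}$ is necessary and sufficient. The upper bound survives insertions and deletions, with three vectors read from disk per update. Data-oblivious quantizers need at least $(1+1/c^2)^2-o(1)$ times as many bits. For queries that never touch the disk, the optimal memory is $(1\pm o(1))\kappa^{-1}\log n$ bits per point, both statically and under updates with $O(1)$ small I/Os. The upper bounds assume polylogarithmic coordinate precision, a free random seed, and inputs independent of that seed. They run in polynomial time for each fixed accuracy, but are not intended to be practical.

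## 1 Introduction

Large systems for approximate nearest neighbor (ANN) search work in two steps. Quantized vectors in main memory are used to choose candidates. The candidates are then fetched from disk and compared with the query exactly. Memory and disk traffic can thus be exchanged: with more bits per vector, fewer candidates need to be fetched.

Many of the quantizers used in practice are fitted to the dataset, which makes them hard to maintain when the dataset changes. Aden-Ali, Ferhatosmanoglu, Greaves-Tunnell, Mishra and Wagner [1] introduced the DySk model to study this difficulty. Their first data structure answers $(1+\epsilon)$-ANN queries on at most $N$ points using $O(\epsilon^{-2}\log N(\log(1/\epsilon)+\log\log N))$ bits per point. Their second, CoDEQ, accepts much smaller bit budgets, and its recall is evaluated experimentally.

This leaves a basic question open, even for static data: *how much re-ranking does one stored bit save, and can the best rate be sustained over a stream of updates?* The rate appears in an exponent. With $\Theta(\log n)$ bits per point, losing a constant factor in it makes the disk read polynomially larger.

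### 1.1 Our Contributions

Define
$$\kappa(c)=\Big(\frac{c^2-1}{c^2}\Big)^2,\qquad \kappa_0(c)=\Big(\frac{c^2-1}{c^2+1}\Big)^2 .$$
Under the conventions of Section 2, we prove the following for fixed $c>1$ and $\eta>0$.

- **An optimal dynamic quantizer (Theorem 3.1).** For $\log\log N\ll t=O(\log N)$, an average of $t$ bits per point lets through only $n2^{-(\kappa(c)-\eta)t}+\operatorname{polylog}N$ far points in expectation. This holds for every dataset and query. The quantizer is told neither $c$ nor the nearest neighbor distance. An update reads at most three vectors.
- **Queries without disk access (Theorem 3.3).** Dynamic $c$-ANN queries can be answered from $(1+\eta)\kappa(c)^{-1}\log N$ bits per point. For $c=1+\epsilon$, the coefficient $\kappa(c)^{-1}$ is $(1+O(\epsilon))/(4\epsilon^2)$.
- **Lower bounds (Theorem 3.4).** With one re-ranking read and success probability tending to one, no quantizer beats the exponent $\kappa(c)$. No data-oblivious quantizer beats $\kappa_0(c)$. The ratio of the two tends to four as $c\to1$.

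The guarantees hold at every time step, however the data drifts. They do not imply *dynamic consistency* in the strict, seed-by-seed sense of [1]. Theorem 3.2 adds that property at the cost of reading $2^t\operatorname{polylog}N$ vectors per update. Up to polylogarithmic factors, this is the I/O bound of a single $t$-bit CoDEQ tree.

**Our techniques.** A point $x$ is encoded in stages, each of which spends a few bits on the direction of $x-o$ for a center $o$. If $x-o$ is nearly orthogonal to $q-o$, these bits reject $x$ as a far point for the query $q$ at the rate $\kappa(c)$. If $x$ leans towards $q$, the rate can be worse, but then moving $o$ towards $q$ brings it closer to $x$. This dichotomy comes from data-dependent hashing [5, 6], where new centers are computed inside each hash bucket.

We cannot afford centers per bucket. A polylogarithmic shortlist needs more than $\log n$ bits per point. After $\log n$ bits the buckets may be singletons, so there are no other points with which to share the cost of a center.

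Instead, our codebook stores *hypothetical queries* on which the current code performs badly. The decoder can work out which points such a query would accept. We store a query only if many of these points, and a noticeable fraction of them, lean towards it. The first condition pays for storing the query. The second makes it cheap to say which points move their centers, even if they all lie in different buckets. When no such query remains, the next stage achieves the optimal rate. A separate localization step handles all distance scales within the same bit budget.

### 1.2 Prior Methods

Indyk and Wagner [10] gave static $(1+\epsilon)$-ANN sketches with $O(\epsilon^{-2}\log n\log(1/\epsilon))$ bits per point. They also proved an $\Omega(\epsilon^{-2}\log n)$ lower bound for polynomially small error probability. The dynamic sketch of [1] builds on this line of work. These bounds do not identify the leading constant.

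The closest algorithmic work is by Andoni and Razenshteyn [6] and by Andoni, Laarhoven, Razenshteyn and Waingarten [5]. The query-time exponents of [5] in near-linear space are $1-\kappa(c)$ with data dependence and $1-\kappa_0(c)$ without it. Those structures work at a known search radius and do not account for individual bits. Our contribution is to attain $\kappa(c)$ per stored bit, including beyond $\log n$ bits, at all radii at once and under updates. Section 5 discusses further work.

## 2 Definitions and Computational Model

Logarithms are to base two. Points and queries lie in $\{-\Delta,\dots,\Delta\}^d$, with the Euclidean norm. The current dataset $X$ has $n\le N$ points. They have distinct identifiers in $[N]$, which the data structure does not choose, and their vectors may coincide. We assume throughout that $\log(d\Delta)\le\operatorname{polylog}N$.

**The DySk model [1].** Main memory holds a sketch of each point and a shared codebook. The disk maps addresses to records, and holds the vector with identifier $i$ at a fixed address. One I/O reads or writes a list of addresses.

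Memory size is the total length of the sketches and shared data kept between operations. Thus "bits per point" is an average. As in [1], identifiers and their addresses are not charged. We also do not charge for the random seed or for scratch space within an operation, and we allow exact real arithmetic. Updates and queries are independent of the seed.

**Shortlists.** A shortlist is a set of $k'$ identifiers computed from the query, the memory and the seed. A point $x\in X$ is a *$c$-ANN* of $q$ if $\|x-q\|\le c\min_{y\in X}\|y-q\|$.

**Obliviousness and consistency.** A quantizer is *data-oblivious* if memory holds only per-point sketches, each determined by that point's vector, its identifier and the seed. The sketches may be decoded jointly. A data structure is *dynamically consistent* [1] if, for every seed, it answers all queries exactly as a fresh build on the current dataset would.

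The notation $O(\eta)$ hides an absolute constant. The notation $\operatorname{polylog}N$ may depend on fixed accuracy parameters.

## 3 Optimal ANN Quantization with Dynamic Updates

**Theorem 3.1.** For every fixed $\eta\in(0,1)$ there is a constant $C$ such that, whenever $C\log\log N\le t\le\eta^{-1}\log N$, some DySk data structure has the following guarantees.

- **Main memory:** $nt+\operatorname{polylog}N$ bits.
- **I/Os per update:** one read of at most three vectors and one write of at most one vector.
- **Accuracy:** for every query $q$ it computes, from memory alone, numbers $\mathrm{est}(x,q)$ such that

  (a) $\Pr[\mathrm{est}(x,q)>\|x-q\|]\le2^{-t/C}$ for every $x\in X$;

  (b) for all $r\ge0$ and $c>1$,
$$\mathbb E\,\big|\{x\in X:\|x-q\|>cr,\ \mathrm{est}(x,q)\le r\}\big|\ \le\ \Gamma_c:=n2^{-(\kappa(c)-\eta)t}+\operatorname{polylog}N .$$
- **Update and query time:** polynomial in $N$ and $d$, with an exponent that depends on $\eta$.

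To search, shortlist the $k'>\Gamma_c/\delta$ points with the smallest estimates. Let $r$ be the nearest neighbor distance. By (a), (b) and Markov's inequality, with probability at least $1-\delta-2^{-t/C}$ the nearest neighbor has estimate at most $r$, and fewer than $k'$ points beyond distance $cr$ do. The shortlist then contains a $c$-ANN.

The same argument bounds exact recall. For any $r$, enlarge $k'$ by the number of points within distance $cr$ of $q$. Then each point within distance $r$ is shortlisted with at least the probability above.

**Theorem 3.2.** The data structure of Theorem 3.1 can be made dynamically consistent, with two changes: the read I/O fetches $2^t\operatorname{polylog}N$ vectors, and $\Gamma_c$ increases by $N2^{-t}$.

**Theorem 3.3.** For fixed $c>1$ and $\eta>0$, some DySk data structure has the following guarantees.

- **Main memory:** $(1+\eta)\kappa(c)^{-1}n\log N+\operatorname{polylog}N$ bits.
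- **I/Os per update:** two reads and one write, each of $O(1)$ vectors and $\operatorname{polylog}N$ further bits in expectation.
- **Accuracy:** each query returns the identifier of a $c$-ANN with probability $1-O(1/\log N)$, without disk access.

**Theorem 3.4.** Fix $c>1$ and $\eta>0$, and let $d\ge C\log n$ for a sufficiently large $C=C(c,\eta)$. Suppose that for every dataset of $n$ points in $\{0,1\}^d$ and every query in $\{0,1\}^d$, a static scheme outputs a shortlist of length $k'$ that contains a $c$-ANN with probability at least $p$.

1. If it uses $nt$ bits of memory, then $p\log(n/k')\le(\kappa(c)+\eta)t+2$.
2. If it is data-oblivious with $t$-bit sketches, then $p\log(n/k')\le(\kappa_0(c)+\eta)t+2$.

The statements in the abstract follow by taking $N=n$ and $\delta=2^{-\eta t}$, and letting $\eta$ tend to zero slowly. Theorems 3.1 and 3.2 are proved in Appendices A and B, Theorem 3.3 in Appendix C, and Theorem 3.4 in Appendix D.

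## 4 The Method

### 4.1 The Basic Quantizer

The input is a static dataset $X$ of $n$ integer points and a finite set $\mathcal Z$ of *tests* $(q,r,D)$, where $0\le r<D$. A test asks that points at distance at least $D$ from $q$ receive estimates above $r$. Appendix B specifies the set $\mathcal Z$ that we use.

Let $K$ be a sufficiently large integer, and let $b\ge K^3$ be an integer. Let $W\ge K$ be an integer bounding the binary length of each point and each test. Put
$$\eta=1/K,\quad T=K^4,\quad J=KT,\quad t=Jb,\quad B=K^4W,\quad\gamma=\eta/32 .$$
The quantizer defines an estimate $e(x,q)$ for every real vector $q$. If $n\le B$, it stores nothing and sets $e\equiv0$. Assume now that $n>B$.

**Direction codes.** There are $J$ stages, numbered from $0$. Each has its own independent standard Gaussian vectors $g_1,\dots,g_{2^b}$, taken from the seed and shared by all points. Define $\tau$ by $\Pr[\mathcal N(0,1)\ge\tau]=b2^{-b}$. The $b$-bit *code* of a unit vector $u$ is the least $i$ with $\langle g_i,u\rangle\ge\tau$, or $1$ if there is none. It decodes to $\hat u=g_i/\tau$.

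**Anchors.** For $a=0,\dots,K$, let $m_a=\max\{\lceil n2^{-a\eta t}\rceil,B\}$. Let $\rho_a(x)$ be the least radius for which the closed ball around $x$ contains at least $m_a$ data points.

Scan the points in nondecreasing order of $\rho_a$. Keep $y$ as an *$a$-anchor* if its ball of radius $\rho_a(y)$ is disjoint from the balls already kept. There are at most $n/m_a\le\min\{2^{aTb},n/B\}$ such anchors, and each $x$ has one within distance $2\rho_a(x)$.

The *level* $a(x)$ is the largest $a\ge1$ with $\rho_a(x)<\gamma\rho_{a-1}(x)$, or $0$ if there is none. Consequently
$$\rho_K(x)\ge\gamma^K\rho_{a(x)}(x).\tag{1}$$

**States.** Each point $x$ has a center $o$, initially its nearest $a(x)$-anchor. Its radius $R$ is $\|x-o\|$ rounded up to a power of $1+\eta/4$, with $R=0$ if $x=o$. The point is *done* once $\|x-o\|\le\gamma\rho_K(x)$. In stage $j$ it is *active* if $j\ge a(x)T$ and it is not done.

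Write $H_x(q)=R^2+\|q-o\|^2$. An active point *leans towards* $q$ if
$$\|x-q\|^2<(1-\eta)H_x(q).$$
A *move* towards $q$ shifts $o$ by distance $\eta R/2$ in the direction of $q-o$, and then recomputes $R$.

The estimate $e(x,q)$ starts at $\max\{0,\|q-o\|-R\}$ and never decreases. When $x$ becomes done, the estimate is raised to at least $\|q-o\|-R$, evaluated at the final state.

**Stage $j$** has two steps.

1. *Learn.* For a test $z=(q,r,D)$, let $E_z$ be the set of active points with $e(x,q)\le r$ and $(1-\eta)H_x(q)\ge D^2$. Let $L_z$ consist of the members of $E_z$ that lean towards $q$. While some test satisfies
$$|L_z|\ge\max\{B,\ 2^{-b}|E_z|\},\tag{2}$$
append $(j,z)$ to the codebook, move every point of $L_z$ towards $q$, and recompute the sets.

2. *Encode.* Each point that is still active stores the code of $u=(x-o)/\|x-o\|$. Its estimate is raised to at least $\sqrt{\max\{0,s_x(q)\}}$, where
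$$s_x(q)=(1-2\eta)H_x(q)-2R\langle\hat u,q-o\rangle .$$

The codebook also contains the anchors. All ties are broken by identifier or lexicographically.

### 4.2 Dynamic Updates

We first apply a random projection, after which we can take $W=\operatorname{polylog}N$. The dataset is divided among a *buffer*, whose projected vectors are held exactly in memory, and a queue of *blocks*, each encoded by the basic quantizer. An initial dataset forms one block. An update proceeds as follows.

1. An inserted point is written to disk and placed in the buffer. A deleted point loses its sketch or buffer entry.
2. Three points are removed from the blocks, oldest block first (all remaining points, if there are fewer). They are read from disk and placed in the buffer. Empty blocks are discarded.
3. If the buffer is nonempty and holds at least $n/W$ points, its contents are encoded as a new block and the buffer is emptied.

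This is a form of incremental rebuilding [14]. It works because a point is decoded from its own sketch and its block's codebook, so removing other points does not affect it.

### 4.3 Theoretical Guarantees

**Proposition 4.1.** For $X$ and $\mathcal Z$ fixed independently of the Gaussian vectors, the basic quantizer has the following properties.

- **Size:** each sketch has a main part of at most $t$ bits and a side part. The side parts and the codebook occupy $O(\eta t+\log W)\cdot n$ bits in total. The value $e(x,q)$ is determined by $q$, the sketch of $x$, the codebook and the seed.
- **Validity:** $\Pr[e(x,q)>\|x-q\|]\le2^{-\eta^2b/2}$ for every $x\in X$ and every real vector $q$.
- **Rejection:** for every $(q,r,D)\in\mathcal Z$, with $\alpha=1-r^2/D^2$,
$$\mathbb E\,\big|\{x\in X:\|x-q\|\ge D,\ e(x,q)\le r\}\big|\le n2^{-(\alpha^2-11\eta)t}+5B .$$

## 5 Extended Related Work

**Identification from compressed data.** Information theory has studied identification and similarity queries on compressed *random* databases [11, 15]. Part 1 of Theorem 3.4 is a converse argument of the kind used there, and we claim no novelty for its method. Theorem 3.1 shows that worst-case data is no harder.

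**Correlation estimation.** Our direction code is a spherical-cap filter, as in [5]. It is also a variant of the maximum-of-Gaussians scheme analyzed by Hadar, Liu, Polyanskiy and Shayevitz [9], who use strong data processing for their lower bounds. Lemma D.1 adapts the dissipation bound of Gingrich, Horowitz, Perunov and England [8] for Markov jump processes.

**Open questions.** We do not know whether the exponent $\kappa(c)$ is compatible with strict dynamic consistency and polylogarithmic I/O at the same time. Nor do we know whether it can be attained with practical running time. Theorem 3.4 concerns a single re-ranking read and makes no claim about adaptive sequences of reads.

## A Analysis of the Basic Quantizer

This appendix proves Proposition 4.1. The case $n\le B$ is immediate, so let $n>B$.

### A.1 Direction Codes

**Lemma A.1.** For a fixed unit vector $u$, a fixed vector $v$ with $\|v\|\le1$, and $s\in[0,1]$,
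$$\Pr[\langle\hat u-u,v\rangle\ge s]\le b^42^{-s^2b}.$$

*Proof.* Put $p=b2^{-b}$. Since $b$ is large and $\tau=\Theta(\sqrt b)$, the standard lower bound on the Gaussian tail gives
$$e^{-\tau^2/2}\le\sqrt{2\pi}\,(\tau+1/\tau)\,p\le bp .$$
The probability that no index qualifies is at most $e^{-b}$. Otherwise, the chosen $g_i$ is a Gaussian vector conditioned on $\langle g_i,u\rangle\ge\tau$.

Let $\varphi$ be the standard Gaussian density. The vector $w=g_i-\tau u=\tau(\hat u-u)$ is supported on $\langle w,u\rangle\ge0$, where its density is
$$\varphi(w+\tau u)/p\le\varphi(w)e^{-\tau^2/2}/p\le b\,\varphi(w).$$
The probability in question is therefore at most
$$e^{-b}+be^{-\tau^2s^2/2}\le e^{-b}+b(b^22^{-b})^{s^2}\le b^42^{-s^2b}.\qquad\square$$

### A.2 Size

For an active point, write $\ell=\|x-o\|>0$. The rounding of $R$ gives
$$0\le R-\ell\le\eta R/4,\qquad 0\le R^2-\ell^2\le\eta R^2/2.\tag{3}$$

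**Lemma A.2.** Each point makes $O(K^4)$ moves. Given the radius before a move, the new radius can be described with $O(1)$ bits.

*Proof.* If $x$ leans towards $q$, then by (3)
$$2\langle x-o,q-o\rangle=\ell^2+\|q-o\|^2-\|x-q\|^2>\eta H_x(q)/2\ge\eta R\|q-o\|.$$
Thus $q\ne o$, and the component of $x-o$ along $q-o$ is at least $\eta R/2$. The distance $\ell'$ after the move therefore satisfies
$$\ell'^2\le\ell^2-\eta^2R^2/4\le(1-\eta^2/4)\ell^2 .$$
Also $\ell'\ge\ell-\eta R/2\ge(1-\eta)\ell$, which leaves $O(1)$ possible values for the new radius.

By (1), initially $\ell\le2\gamma^{-K}\rho_K(x)$. If $\rho_K(x)=0$, the point is done from the start. Otherwise $\ell$ reaches $\gamma\rho_K(x)$ within $O(\eta^{-2}K\log(1/\gamma))=O(K^4)$ moves. $\square$

Let $M=O(K^4n)$ be the total number of moves. Each recorded test causes at least $B$ moves. Hence learning terminates, and the recorded tests occupy $O(W)\cdot M/B=O(n)$ bits. The anchors occupy $O(KWn/B)=O(n)$ bits.

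The main part of a sketch contains the anchor index, which takes $a(x)Tb$ bits, and at most $J-a(x)T$ direction codes. Its length is at most $t$.

The side part contains the level, the initial radius, a done flag and the number of moves. These take $O(\log W)$ bits, because a nonzero distance between data points lies in $[1,2^{O(W)}]$. For each move it also contains the new radius, a done flag and a *gap* $h\ge1$. The gap counts the recorded tests for which $x$ belonged to $E_z$, since its previous move (or the start) and up to and including this one.

The decoder replays the codebook in order. Membership of $x$ in $E_z$ depends only on whether $x$ is active, on its state and on its current estimate. All of these have already been decoded. The gaps thus identify the moves, and the decoder recovers the whole history of $x$.

By (2), the sum of all gaps is at most $\sum|E_z|\le2^b\sum|L_z|=2^bM$, where the sums run over recorded tests. We write a gap $h$ with at most $2\log h+1$ bits in a prefix-free code. By concavity, all gaps together take at most $M(2b+1)=O(\eta tn)$ bits. This proves the size bound.

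### A.3 Validity

The bounds $\|q-o\|-R$ never exceed $\|x-q\|$. Consider an encoding step, and write $H=H_x(q)$. Expanding $\|x-q\|^2$ gives
$$s_x(q)-\|x-q\|^2=-2\eta H+(R^2-\ell^2)-2(R-\ell)\langle u,q-o\rangle+2R\langle u-\hat u,q-o\rangle .$$
By (3) and $2R\|q-o\|\le H$, the two middle terms have total absolute value at most $\eta H$. Set $v=2R(q-o)/H$, so that $\|v\|\le1$. Then
$$s_x(q)-\|x-q\|^2=\big(\langle u-\hat u,v\rangle-\theta\big)H\quad\text{for some }\theta\in[\eta,3\eta].\tag{4}$$
The vectors $u$ and $v$ depend only on the randomness of earlier stages. By Lemma A.1, the left side of (4) is positive with probability at most $b^42^{-\eta^2b}$. A union bound over the stages gives $Jb^42^{-\eta^2b}\le2^{-\eta^2b/2}$, since $b\ge K^3$ and $K$ is large.

### A.4 Rejection

Fix $z=(q,r,D)\in\mathcal Z$. We may assume $\alpha^2\ge11\eta$, since otherwise the claimed bound exceeds $n$. Call $x$ *far* if $\|x-q\|\ge D$. Call it *bad* if it is far and its current estimate is at most $r$. The set of bad points only shrinks as the construction proceeds.

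**Lemma A.3.** For each $a$, fewer than $m_a$ far points ever have a state with $R\le4\gamma\rho_a(x)$ and $\|q-o\|-R\le r$.

*Proof.* Such a point satisfies $\|x-q\|\le r+2R$ and $r\le\sqrt{1-\alpha}\,\|x-q\|\le(1-\eta)\|x-q\|$. Hence
$$0<\|x-q\|\le2R/\eta\le\rho_a(x)/4 .$$
Among these points, let $x$ be farthest from $q$. All of them lie within distance $2\|x-q\|<\rho_a(x)$ of $x$, so there are fewer than $m_a$. $\square$

A point of level $a\ge1$ starts with $R\le4\rho_a(x)<4\gamma\rho_{a-1}(x)$. By the lemma, the number of bad points of level $a$ is always at most
$$n2^{-(a-1)\eta t}+B.\tag{5}$$
This bound holds trivially for $a=0$ as well. A done point has $R\le2\gamma\rho_K(x)$, so at most $n2^{-t}+B$ done points are bad.

Let $F_j$ count the bad points with $a(x)T\le j$ that are not done at the start of stage $j$. Let $F_J$ be the corresponding count at the end. Consider the bad active points just after the learning step of stage $j$. There are at most $F_j$ of them, of two kinds.

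*Points that lean towards $q$.* They satisfy $(1-\eta)H_x(q)>\|x-q\|^2\ge D^2$, so they belong to $L_z$. Every member of $E_z\setminus L_z$ satisfies $\|x-q\|^2\ge(1-\eta)H_x(q)\ge D^2$, and is therefore bad. Thus $|E_z|\le|L_z|+F_j$. Since (2) now fails,
$$|L_z|\le B+2^{1-b}F_j .$$

*Points that do not lean towards $q$.* Such a point remains bad only if $s_x(q)\le r^2$. This implies
$$s_x(q)-\|x-q\|^2\le-\alpha\|x-q\|^2\le-\alpha(1-\eta)H_x(q).$$
By (4), it requires $\langle\hat u-u,v\rangle\ge\alpha-4\eta$. Conditioned on earlier stages, Lemma A.1 bounds the probability of this event by $b^42^{-(\alpha^2-8\eta)b}$.

Put $\beta=\alpha^2-9\eta\in[2\eta,1]$. Since $3b^4\le2^{\eta b}$, the two cases give
$$\mathbb EF_{j+1}\le2^{-\beta b}\,\mathbb EF_j+B+G_{j+1}.$$
Here $G_{j+1}$ is the quantity (5) if $j+1=aT$ for some level $a$, and is zero otherwise. Unrolling the recurrence, and using $2^{-\beta b}\le1/2$ and $\beta\le1$,
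$$\mathbb EF_J\le\sum_{a=0}^Kn2^{-(a-1)\eta t}\,2^{-\beta(t-a\eta t)}+4B\le(K+1)\,n2^{-(\beta-\eta)t}+4B .$$
Adding the done points and using $K+2\le2^{\eta t}$ completes the proof of Proposition 4.1. $\square$

## B The Dynamic Quantizer

We prove Theorems 3.1 and 3.2 with $(1+O(\eta))t$ bits per point and exponent $\kappa(c)-O(\eta)$, where $\eta=1/K$ and $t=K^5b$. Decreasing $\eta$ by a constant factor and $t$ by a factor $1-O(\eta)$ gives the stated forms. The hypothesis $t\ge C\log\log N$ ensures $b\ge K^3$ and $\log W\le\eta t$.

### B.1 Handling All Queries

Let $\Pi$ be a $d'\times d$ matrix of independent random signs, with $d'=O(\eta^{-2}\log N)$. For each fixed $v$, we have $\|\Pi v\|=(1\pm\eta)\sqrt{d'}\|v\|$ except with probability $N^{-2}$ [2]. Projected points are integer vectors, at distances at most $\Phi=2d\Delta\sqrt{d'}$.

For a block $Y$, let $Q$ contain, for each $0\le i\le\log\Phi$, the points of the grid $2^i\mathbb Z^{d'}$ within distance $4\cdot2^i\sqrt{d'}/\eta$ of $\Pi Y$. A volume bound gives $O(1/\eta)^{d'}$ grid points for each data point and each $i$. Hence $|Q|$ is polynomial in $N$ for fixed $\eta$.

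Let $\mathcal Z$ consist of all $(y,r,D)$ such that $y\in Q$, $D\in[1/2,\Phi]$ is a power of $1+\eta$, and $r\in\{\eta D,2\eta D,\dots,(1-\eta)D\}$. Points and tests then have length at most $W=\operatorname{polylog}N$. We run the basic quantizer on $\Pi Y$ and $\mathcal Z$. Since $2^b\le N$, encoding by exhaustive search over $\mathcal Z$ takes polynomial time, as does decoding.

Given a query $q$, let $y=\Pi q$, and let $y_i$ be a nearest point of $2^i\mathbb Z^{d'}$. Note that $y_0=y$. Define
$$\mathrm{est}(x,q)=\frac{\max_{0\le i\le\log\Phi}\big(e(\Pi x,y_i)-\|y-y_i\|\big)}{(1+\eta)\sqrt{d'}} .$$
For a point in the buffer, the numerator is $\|\Pi x-y\|$ instead.

**Property (a).** By validity and the triangle inequality, the failure probability is at most $(1+\log\Phi)2^{-\eta^2b/2}+N^{-2}$. This is at most $2^{-t/C}$ for large $C$.

**Property (b) within one block.** In the whole dataset, at most one point in expectation has its distance to $q$ distorted by $\Pi$. We count those points separately. Now fix $\Pi$ and put
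$$r'=(1+\eta)\sqrt{d'}\,r,\qquad D'=\max\{1,\ (1-\eta)\sqrt{d'}\,cr,\ \operatorname{dist}(y,\Pi Y)\}.$$
Every undistorted $x\in Y$ with $\|x-q\|>cr$ has $\|\Pi x-y\|\ge D'$. We may assume that one exists, so $D'\le\Phi$.

Choose the largest $i\ge0$ with $2^i\sqrt{d'}\le\eta D'$, or $i=0$ if there is none. Then $\|y-y_i\|\le\eta D'$ and $D'<2^{i+1}\sqrt{d'}/\eta$. It follows that $y_i\in Q$.

Round $(1-\eta)D'$ down to a power $D''$ of $1+\eta$. Round $r'+\eta D'$ up to a multiple $r''$ of $\eta D''$. Every undistorted point of $Y$ counted in (b) satisfies
$$\|\Pi x-y_i\|\ge D''\quad\text{and}\quad e(\Pi x,y_i)\le r'',$$
and $r''/D''\le1/c+O(\eta)$. If $r''<D''$, then $(y_i,r'',D'')\in\mathcal Z$, and Proposition 4.1 bounds the expected count by
$$|Y|\,2^{-(\kappa(c)-O(\eta))t}+5B.\tag{6}$$
If $r''\ge D''$, then $\kappa(c)=O(\eta)$ and (6) is trivial. Likewise, an undistorted buffer point can be counted only when $\kappa(c)=O(\eta)$, in which case (b) is trivial.

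### B.2 Proof of Theorem 3.1

The I/O bound is immediate from Section 4.2. It remains to sum over the blocks.

Suppose that a surviving block was created $s$ updates ago. At that time, it and the older blocks held at most $n+s$ points. Each later update removed at least three of these, and at least one remains. Hence $3s<n+s$, that is, $s<n/2$.

The dataset therefore had between $n/2$ and $3n/2$ points when any surviving block was created. In particular, each such block originally had at least $n/(2W)$ points.

The oldest block originally had at most $3n/2$ points. The others were formed from points that entered the buffer afterwards, at most four per update. The original sizes thus sum to at most $4n$, and there are at most $8W$ blocks.

**Accuracy.** The division into blocks does not depend on the seed. Removing points from a block can only reduce the count in (b). Summing (6) over the blocks at their original sizes gives $4n2^{-(\kappa(c)-O(\eta))t}+40WB$. The factor four is absorbed into the exponent.

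**Main memory.** Main parts are kept only for current points, and take at most $nt$ bits. Side parts and codebooks take $O(\eta t)\cdot4n$ bits. Block labels take $O(n\log W)$ bits, the buffer takes $O(n)$ bits, and the queue takes $\operatorname{polylog}N$ bits. $\square$

### B.3 Proof of Theorem 3.2

Divide the identifier range $[N]$ into intervals of length $5B\lceil2^t\rceil$. The points in each interval form a block, and there is no buffer. An update reads the affected block in one I/O and encodes it again with the same seed.

For every seed, the memory contents are then a function of the current dataset, which gives dynamic consistency. The memory bound follows by summing the size bound of Proposition 4.1 over the blocks. The additive terms in (6) sum to at most $N2^{-t}+5B$. $\square$

## C Queries without Disk Access

We prove Theorem 3.3. Take $\eta$ sufficiently small in terms of $c$, and set $c_1=c/(1+5\eta)\ge1+\eta$.

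First apply a projection as in Appendix B.1. With probability at least $1-1/N$, it preserves all distances to the query up to $1\pm\eta$ and a common scale factor. We may thus assume $d=O(\log N)$, and it suffices to return a $c_1(1+\eta)^2$-ANN.

Maintain the structure of Theorem 3.1 with $t=\log N/(\kappa(c_1)-\eta)$, so that $\Gamma_{c_1}=\operatorname{polylog}N$. We will add only $O((\log\log N)^2)$ bits per point. Since $\kappa(c_1)-\eta\to\kappa(c)$ as $\eta\to0$, this gives the memory bound.

**Testers.** A *tester* for $x$ at scale $\sigma$ is a sketch that reports "near" if $\|x-q\|\le\sigma$, and "far" if $\|x-q\|\ge(1+\eta)\sigma$, except with probability $\delta'$. For fixed $\eta$, $O(\log(1/\delta'))$ bits suffice [12].

One construction uses random Fourier features [13]. Store the sign of $\cos(\langle g,x\rangle/\sigma+\phi)$, for a Gaussian vector $g$ and a uniform phase $\phi$. Its product with $\cos(\langle g,q\rangle/\sigma+\phi)$ has mean $\frac2\pi e^{-\|x-q\|^2/(2\sigma^2)}$. Independent repetitions and Hoeffding's inequality give the claim.

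The testers' randomness is independent of all other randomness. We take $\delta'=1/\operatorname{polylog}N$, sufficiently small.

**Choosing scales.** We use a shifted Z-order, as in [7]. Let $h$ be least with $2^h>2\Delta$. Add $\Delta$ to every coordinate, and then add a uniform vector from $\{0,\dots,2^h-1\}^d$. For $0\le i\le h+1$, a *level-$i$ cell* consists of the vectors whose coordinates agree after the last $i$ bits are removed.

Sort the data by a key made of the interleaved coordinate bits followed by the identifier. The data points in any cell form an interval in this order. Put
$$\Lambda_0=2d(h+1)\log N,\qquad\Lambda=6c\Lambda_0\sqrt d/\eta .$$
For each two consecutive points, let $i$ be the lowest level at which they share a cell. Both points store $i$, together with their own testers at all powers of $1+\eta$ in $[2^i/\Lambda,\,2^i\Lambda]$. Each point thus stores $O(\log\log N)$ testers of $O(\log\log N)$ bits.

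**Query.** A pair $(x,\sigma)$ *qualifies* if $x$ has a tester at scale $\sigma$, that tester reports "near", and $\mathrm{est}(x,q)\le\sigma$. Return the point in a qualifying pair with the smallest $\sigma$. If no pair qualifies, return any point.

**Correctness.** Let $x^*$ be a nearest neighbor, at distance $r$. For each $i\le h$, all integer vectors within distance $2^i/\Lambda_0$ of $x^*$ lie in its level-$i$ cell, except with probability $2d/\Lambda_0$ over the shift. With probability at least $1-1/\log N$, this *padding* holds at all levels. Fix such a shift.

Let $i_0\ge0$ be largest with $2^{i_0}\sqrt d\le\eta r$, or $0$ if there is none. Let $S$ be the set of data points in the level-$i_0$ cell of $x^*$. Every point of $S$ is within distance $(1+\eta)r$ of $q$. If $S=X$, any answer is correct.

Otherwise, let $i>i_0$ be the first level at which the cell of $x^*$ contains a data point outside $S$. Some endpoint $y$ of the interval $S$ is adjacent in the order to such a point. Hence $y$ has testers throughout $[2^i/\Lambda,2^i\Lambda]$.

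Let $\sigma^*$ be the least of these scales that is at least $(1+\eta)r$. It exists because $r\le2^i\sqrt d/\eta$, and it satisfies
$$\sigma^*\le(1+\eta)\max\{(1+\eta)r,\ 2^i/\Lambda\}.$$
The pair $(y,\sigma^*)$ is independent of the randomness of the estimates and testers. It therefore qualifies except with probability $\delta'+2^{-t/C}$.

If a point $x$ with $\|x-q\|>c_1\sigma^*$ qualifies at a scale $\sigma\le\sigma^*$, then $\mathrm{est}(x,q)\le\sigma^*$ and one of its testers has erred. By Theorem 3.1(b) and independence, the probability that this happens for any point is $O(\Gamma_{c_1}\delta'\log\log N)=O(1/\log N)$.

Outside these failure events, the returned point $x$ satisfies $\|x-q\|\le c_1\sigma^*$. If $(1+\eta)r\ge2^i/\Lambda$, it is a $c_1(1+\eta)^2$-ANN. Otherwise
$$\|x-x^*\|\le(2c_1+1)2^i/\Lambda\le2^{i-1}/\Lambda_0 .$$
Padding then places $x$ in the level-$(i-1)$ cell of $x^*$. Thus $x\in S$, and the answer is again correct.

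**Updates.** Only the updated point and its two neighbors in the order need new testers. To find the neighbors, we keep a trie on disk in the manner of [16]. For each prefix that occurs in a key, it stores the smallest and largest key with that prefix.

One I/O reads the records for all prefixes of the updated key and for their siblings. These records determine both neighbors, including their projected vectors, and all changes to the trie. One further I/O writes the changes.

Keys have $\operatorname{polylog}N$ bits. Placing the records at $N\operatorname{polylog}N$ addresses by universal hashing makes the expected I/O size $\operatorname{polylog}N$. A deletion given by identifier needs one earlier read to obtain its key. The I/Os of Theorem 3.1 are batched with these. $\square$

## D Lower Bounds

We prove Theorem 3.4. In each experiment below, $i^*$ is uniform in $[n]$. The expected squared distance from $q$ to any other point is more than $c^2$ times the expected squared distance to $x_{i^*}$, by a constant margin. Since $d\ge C\log n$, Chernoff bounds show that $x_{i^*}$ is the only $c$-ANN with probability at least $1-1/n$. The shortlist therefore contains $i^*$ with probability at least $p-1/n$.

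Let $P$ be the joint law of $i^*$, the query, the memory and the seed. We compare it with a law $P_0$ under which $i^*$ is independent of the other three. Under $P_0$, the shortlist contains $i^*$ with probability at most $k'/n$. Data processing gives
$$\mathrm{KL}(P\|P_0)\ge(p-1/n)\log(n/k')-1\ge p\log(n/k')-2.\tag{7}$$

### D.1 General Quantizers

We use the strong data-processing inequality for binary symmetric noise [3, 4]. It states the following. Let $x$ be uniform on $\{0,1\}^d$, and obtain $y$ by flipping each bit of $x$ independently with probability $(1-\rho)/2$. If $M$ is conditionally independent of $y$ given $x$, then $I(M;y)\le\rho^2I(M;x)$.

Choose $\rho\in(1-1/c^2,1)$ with $\rho^2\le\kappa(c)+\eta$. Draw $x_1,\dots,x_n$ independently and uniformly. Let $y_i$ be a noisy copy of $x_i$ as above, and set $q=y_{i^*}$. The ratio of expected squared distances is $1/(1-\rho)>c^2$. Under $P_0$, draw $q$ uniformly and independently instead.

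Condition on the seed, and let $M$ be the memory contents. Since the $x_i$ are independent,
$$\mathrm{KL}(P\|P_0)=\frac1n\sum_iI(M;y_i)\le\frac{\rho^2}n\sum_iI(M;x_i)\le\frac{\rho^2}nH(M)\le\rho^2t .$$
Averaging over the seed and applying (7) proves part 1.

### D.2 Data-Oblivious Quantizers

For a distribution $\mu$ on $\{0,1\}^d$, let $\mu_u$ be the result of flipping each bit at rate one for time $u$. Each bit then changes with probability $(1-e^{-2u})/2$, and $\mu_\infty$ is uniform.

**Lemma D.1.** For $\theta>1$, $u>0$ and $\omega=(\theta-1)^2/(4\theta)$,
$$\mathrm{KL}(\mu_u\|\mu_{\theta u})\le\omega\big(\mathrm{KL}(\mu\|\mu_\infty)-\mathrm{KL}(\mu_u\|\mu_\infty)\big).$$

*Proof.* Use natural logarithms. By continuity, we may assume that $\mu$ has full support. Both sides vanish at $u=0$, so it suffices to compare their derivatives.

Put $f=\mu_u$ and $g=\mu_{\theta u}$. Then $\dot f(x)=\sum_{y\sim x}(f(y)-f(x))$, and $g$ satisfies the same equation with an extra factor $\theta$. Both derivatives are therefore sums over the edges $\{x,y\}$ of the cube.

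For one edge, write $f(x)=me^a$, $f(y)=me^{-a}$ and $g(x)/g(y)=e^{a+v}$. Its contribution to the derivative of the right side is $4\omega ma\sinh a$. Its contribution on the left is
$$2m\big[(v-a)\sinh a-\theta(\cosh v-\cosh a)\big].$$
The function $z\mapsto\cosh\sqrt z$ is convex, so
$$\cosh v-\cosh a\ge\frac{\sinh a}{2a}(v^2-a^2),$$
where $\sinh a/a$ is read as $1$ at $a=0$. The contribution on the left is thus at most
$$2m\,\frac{\sinh a}{a}\Big[a(v-a)-\frac\theta2(v^2-a^2)\Big].$$
This expression is maximized at $v=a/\theta$, where it equals $4\omega ma\sinh a$. $\square$

Choose $\theta>c^2$ with $\big(\frac{\theta-1}{\theta+1}\big)^2\le\kappa_0(c)+\eta$. Then choose $u>0$ so small that $(1-e^{-2\theta u})/(1-e^{-2u})>c^2$.

For each $w\in\{\theta u,\infty\}$, consider the following experiment. Draw $q$ uniformly. Obtain $x_{i^*}$ from $q$ by noise of duration $u$. Obtain every other point from $q$ independently, by noise of duration $w$. Under $P_0$, use duration $w$ for $x_{i^*}$ as well.

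Given $q$, $i^*$ and the seed, only the sketch of $x_{i^*}$ has different laws under $P$ and $P_0$. By reversibility, we may view $x_{i^*}$ as uniform and $q$ as its noisy copy. Let $\mu$ be the law of this uniform point given its sketch, $i^*$ and the seed. Then
$$\mathrm{KL}(P\|P_0)=\mathbb E\,\mathrm{KL}(\mu_u\|\mu_w)=:E_w .$$
The sketch has $t$ bits, so $\mathbb E\,\mathrm{KL}(\mu\|\mu_\infty)\le t$. Lemma D.1 now gives $E_{\theta u}\le\omega(t-E_\infty)$, and hence
$$\min\{E_{\theta u},E_\infty\}\le\frac{\omega t}{1+\omega}=\Big(\frac{\theta-1}{\theta+1}\Big)^2t .$$
Inequality (7) holds for both experiments. This proves part 2. $\square$
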